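Claude

*Autonomous unpublished manuscript*

UDC 519.853+517.98

# RANDOMIZED AND DETERMINISTIC MINIMIZING SEQUENCES FOR CONVEX EXTREMUM PROBLEMS WITH CONSTRAINTS

**Abstract.** For some constraint sets, randomization polynomially reduces the number of exact first-order queries needed to minimize a Lipschitz convex functional. On certain polytopes in $\ell_\infty^d$, at a fixed small accuracy and with queries outside the polytope allowed, the deterministic complexity has order $N$ and the randomized complexity has order $N^{1/3}$. Up to a constant change of the accuracy and a factor depending only on it, this cubic gap is the largest possible for convex weakly compact sets of diameter at most one. On the unit ball of a suitable $d$-dimensional space, at a fixed small accuracy, the two complexities are at least $d^{1/2-o(1)}$ and at most $d^{1/3+o(1)}$. For Lipschitz quasiconvex functionals whose local minima are global there is, in the same sense, no gap.

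Throughout, $E$ is a real Banach space, $B^*$ is the unit ball of $E^*$, and $Q\subset E$ is nonempty, convex and weakly compact. The functionals to be minimized are defined on $E$ and satisfy the Lipschitz condition with constant 1. We write $|x|$ for the Euclidean norm in $\mathbb R^d$, $\sigma_i$ for independent symmetric random signs, and $C$ for absolute constants. Always $0<\varepsilon<1$.

A **deterministic method** with $n$ queries chooses points $x_1,\dots,x_n\in E$ successively and then outputs a point $\hat x\in Q$. After choosing $x_t$ it learns the germ of $f$ at $x_t$. Its **error** is $f(\hat x)-\min_Qf$. A **randomized method** is a random choice of a deterministic one, and its error is the expected error. The **deterministic complexity** $D(\varepsilon)$ is the least $n$ for which some deterministic method has error at most $\varepsilon$ on every convex $f$. The **randomized complexity** $R(\varepsilon)$ is defined likewise. Our methods for convex functionals use only the value and one arbitrary subgradient at each query, so the results on $D$ and $R$ hold for every local first-order oracle.

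Polyak (1) asked which properties of the functional and the space ensure the convergence of minimizing sequences, and introduced strongly convex functionals for this purpose. Such functionals became the main tool for constructing minimizing sequences (2, 3). In the classical cases, such as $\ell_p$-balls and the cube, the best deterministic methods cannot be essentially improved by randomization (2, 4). Randomization is known to help when a query reveals only one term of a sum (5). I know of no earlier example of a polynomial gain in the model above. We shall give such examples and determine how large the gain can be.

We begin with the method. Put
$$r_m(Q)=\sup_{g_1,\dots,g_m\in B^*}\mathbb E\max_{x\in Q}\frac1m\sum_{i=1}^m\sigma_i(g_i,x).$$

**Theorem 1.** *Let $E=(\mathbb R^d,\|\cdot\|)$, and let $Q$ have diameter at most $\Delta$ in $\|\cdot\|$ and at most $\Delta_2$ in $|\cdot|$. Let a random vector $\xi$ with density $p$ satisfy*
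$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|\le\tau,\qquad \int|p(y+h)-p(y)|\,dy\le\Lambda|h|\quad\text{for all }h.$$
*Then for all $T,m\ge1$ there is a randomized method with $Tm$ queries whose error on every convex $f$ is at most*
$$\tau+2r_m(Q)+4\Lambda\Delta\Delta_2T^{-3/2}.$$
*Each query is a point of $Q$ plus a copy of $\xi$.*

**Proof.** Put $F(x)=\mathbb Ef(x+\xi)$ and $F'(x)=\mathbb Ef'(x+\xi)$, where the gradient $f'$ exists almost everywhere. Then $f\le F\le f+\tau$, and $F'(x)$ is a subgradient of $F$ at $x$. Since $F'(x)=\int f'(y)p(y-x)\,dy$, we have
$$\|F'(x)-F'(y)\|_*\le\Lambda|x-y|.$$

Let $A_k=k(k+1)/2$, $\lambda=2\Lambda\Delta\sqrt T/\Delta_2$ and $x_0=z_0\in Q$. For $k=1,\dots,T$ put
$$y_k=(A_{k-1}x_{k-1}+kz_{k-1})/A_k.$$
Let $g_k$ be the mean of $f'(y_k+\xi)$ over $m$ new independent copies of $\xi$, and put
$$z_k=\arg\min_{z\in Q}\Big\{k(g_k,z)+\frac\lambda2|z-z_{k-1}|^2\Big\},\qquad x_k=(A_{k-1}x_{k-1}+kz_k)/A_k.$$
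The output is $x_T$.

Let $u$ minimize $f$ on $Q$. By convexity,
$$A_kF(x_k)-A_{k-1}F(x_{k-1})-kF(u)\le k(F'(x_k),z_k-u).$$
We split $F'(x_k)$ into $g_k$, $F'(x_k)-F'(y_k)$ and $F'(y_k)-g_k$. The quadratic growth of a strongly convex functional about its minimum ((1), Theorem 5) gives
$$k(g_k,z_k-u)\le\frac\lambda2\big(|u-z_{k-1}|^2-|u-z_k|^2-|z_k-z_{k-1}|^2\big).$$
Since $x_k-y_k=k(z_k-z_{k-1})/A_k$ and $k^2\le2A_k$,
$$k(F'(x_k)-F'(y_k),z_k-u)\le2\Lambda\Delta|z_k-z_{k-1}|\le\frac\lambda2|z_k-z_{k-1}|^2+\frac{2\Lambda^2\Delta^2}{\lambda}.$$
Given $y_k$, the vector $F'(y_k)-g_k$ has mean zero, so symmetrization gives
$$\mathbb E(F'(y_k)-g_k,z_k-u)\le\mathbb E\max_{z\in Q}(F'(y_k)-g_k,z)\le2r_m(Q).$$
Summing over $k$, we obtain
$$A_T\,\mathbb E[F(x_T)-F(u)]\le2\Lambda\Delta\Delta_2\sqrt T+2A_Tr_m(Q).$$
It remains to divide by $A_T\ge T^2/2$.

The iteration is a standard accelerated one (6), and the first inequality of its analysis is used in (7). Acceleration was combined with random smoothing in (8). The exponent $1/3$, which will now appear, is familiar from bounds on the number of parallel rounds (9–11). Here the total number of queries decreases, because $r_m(Q)$ can be small on sets that are hard for all deterministic methods.

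To see this we use the resisting oracle of (2) in the following form.

**Lemma 1.** *Let points $w_\omega\in Q$ be assigned to the leaves $\omega$ of a rooted tree, all at depth $N$. Suppose that for every vertex other than a leaf and any $N$ points of $E$ there are a child $\nu$ of this vertex and $g\in B^*$ such that $g$ vanishes at the given points and $(g,w_\omega)\ge c$ for all leaves $\omega$ descending from $\nu$. Then $D(\varepsilon)\ge N$ for $\varepsilon<c$.*

**Proof.** Consider a method with $N-1$ queries, call its output $x_N$, and fix $\delta>0$. Start at the root. The point $x_1$ does not depend on the functional. Given $x_1,\dots,x_t$, pass to a child and choose $g_t$ vanishing at these points, as in the hypothesis. Put
$$f_t(x)=\max_{i\le t}\{-(g_i,x)-i\delta\},$$
and for $t<N$ let $x_{t+1}$ be the next point of the method applied to $f_t$.

For $i<t$ we have $f_{t-1}(x_i)\ge-i\delta>-t\delta$, so $f_t=f_{t-1}$ near $x_i$. Thus the earlier answers never change, and the method applied to $f_N$ generates $x_1,\dots,x_N$. Now $f_N(x_N)\ge-N\delta$, while $f_N(w_\omega)\le-c$ at the leaf reached. Take $N\delta<c-\varepsilon$.

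Consider the tree of depth $N$ in which every vertex other than a leaf has $(10N)^N+1$ children. Let $V$ be its set of vertices without the root, and let $E=\ell_\infty(V)$. Let $w_\omega$ be the indicator of the path to the leaf $\omega$. The convex hull $Q_N$ of these points is the **polytope of unit flows** in the tree. Its diameter in $E$ is 1.

**Theorem 2.** *For $Q_N$ we have $D(1/3)\ge N$, whereas for every $\varepsilon$*
$$R(\varepsilon)\le C\varepsilon^{-10/3}N^{1/3}.$$

**Proof.** Fix a vertex other than a leaf and points $y_1,\dots,y_N$. To each child $\nu$ assign the vector $v_\nu=(y_1(\nu),\dots,y_N(\nu))$. Among these vectors choose a basis $v_{\nu_1},\dots,v_{\nu_r}$ of their span with maximal volume. By Cramer's rule, all the $v_\nu$ have coordinates in $[-1,1]$ in this basis. By the pigeonhole principle, there are distinct children $\nu,\nu'$ whose coordinates differ by at most $1/(5N)$. Thus
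$$v_\nu-v_{\nu'}=\sum_i\lambda_iv_{\nu_i},\qquad\sum_i|\lambda_i|\le\frac15.$$
The functional
$$(g,x)=\frac5{11}\Big[x(\nu)-x(\nu')-\sum_i\lambda_ix(\nu_i)\Big]$$
satisfies the hypothesis of Lemma 1 with $c=4/11>1/3$. Hence $D(1/3)\ge N$.

Next, $r_m(Q_N)\le4/\sqrt m$. Indeed, by convexity and symmetry it suffices to consider coordinate functionals $g_i$. Order the leaves from left to right. Then $(g_i,w_\omega)$ is the indicator of an interval of leaves, so it has the form $1_{\omega\ge a_i}-1_{\omega>b_i}$. As $\omega$ varies, each of the sums $\sum\sigma_i1_{\omega\ge a_i}$ and $\sum\sigma_i1_{\omega>b_i}$ runs through partial sums of a simple random walk of length $m$. By Doob's inequality, each has expected maximal modulus at most $2\sqrt m$.

Let the coordinates of $\xi$ be independent with density $p_0(s)=\tau^{-1}\cos^2(\pi s/2\tau)$ on $[-\tau,\tau]$. Then $\|\xi\|\le\tau$, and the joint density $p$ is continuously differentiable. The variables $(p_0'/p_0)(\xi_\nu)$ are independent, with mean zero and variance $\pi^2/\tau^2$. Therefore
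$$\int|\partial_hp|=\mathbb E\Big|\sum_\nu h_\nu\frac{p_0'}{p_0}(\xi_\nu)\Big|\le\frac\pi\tau|h|,$$
and we may take $\Lambda=\pi/\tau$, whatever the dimension. With $\Delta=1$ and $\Delta_2=\sqrt{2N}$, Theorem 1 bounds the error by
$$\tau+8m^{-1/2}+4\pi\sqrt{2N}\,\tau^{-1}T^{-3/2}.$$
Take $\tau=\varepsilon/3$, $m$ of order $\varepsilon^{-2}$, and $T$ of order $\varepsilon^{-4/3}N^{1/3}$.

The queries of this method lie within $\varepsilon/3$ of $Q_N$. If $Q_N$ is replaced by its closed $\varepsilon/3$-neighborhood, they become feasible, the error grows by at most $\varepsilon/3$, and the lower bound is unchanged.

On one fixed infinite-dimensional set, randomization can change the exponent of convergence.

**Corollary 1.** *For every $a>4$ there is a convex compact set $Q\subset c_0$ such that, for all $\varepsilon\le1/6$,*
$$D(\varepsilon)\ge(6\varepsilon)^{-a},\qquad R(\varepsilon)\le C(a)\,\varepsilon^{-(a+8)/3}.$$

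**Proof.** Let $Q=\prod_{j\ge1}2^{-j}Q_{N_j}$, where $N_j=\lceil2^{aj}\rceil$ and the factors occupy disjoint blocks of coordinates. For the lower bound, apply Lemma 1 with the functionals constructed above, in the last block $j$ for which $2^{-j}\ge3\varepsilon$.

For the upper bound, fix feasible values in all blocks with $2^{-j}\le\varepsilon/2$. This changes the minimum by at most $\varepsilon/2$. The remaining finite-dimensional set has $\Delta\le1$, $\Delta_2^2\le C(a)\varepsilon^{2-a}$ and $r_m\le4/\sqrt m$. Use Theorem 1 with the same noise, $\tau=\varepsilon/6$, $m$ of order $\varepsilon^{-2}$, and $T$ of order $\varepsilon^{-(a+2)/3}$.

In Theorem 2 the dimension is very large compared with $N$, and the set is not a ball. We now show that a gap polynomial in the dimension occurs for the unit ball itself.

**Theorem 3.** *For every sufficiently large $d$ there is a norm on $\mathbb R^d$ whose unit ball $Q$ satisfies*
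$$D(1/6)\ge\lfloor\sqrt d/\ln d\rfloor$$
*and, for every $\varepsilon$, provided $d\ge d_0(\varepsilon)$,*
$$R(\varepsilon)\le d^{1/3}\exp\big(C\sqrt{\ln d}\,\ln(2/\varepsilon)\big).$$
*The randomized method queries only points of $Q$.*

**Proof.** Put
$$L=\ln d,\qquad N=\lfloor\sqrt d/L\rfloor,\qquad\eta=L^{-1/2},\qquad\rho=\sqrt{N/d}.$$
Take the tree of depth $N$ with $d$ children at every vertex other than a leaf. Its set $V$ of vertices without the root has at most $2d^N$ elements. A **segment** is a nonempty set of consecutive vertices of $V$ on a path from the root. For vectors $u_\nu\in\mathbb R^d$, $\nu\in V$, write $u_I=\sum_{\nu\in I}u_\nu$. Let $w_\omega$ be the sum of the $u_\nu$ along the path to the leaf $\omega$, and write $\nu\preceq\omega$ if $\nu$ lies on this path.

1\) For large $d$ the vectors can be chosen so that:

a) for each vertex other than a leaf, the matrix whose columns are the $u_\nu$ of its children has Euclidean operator norm at most 3;

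b) $|\sum_{i\le k}\pm u_{I_i}|\le\sqrt{kN}+2k\eta$ for any $k$ disjoint segments and any signs;

c) $|(u_\nu,w_\omega)-1_{\nu\preceq\omega}|\le1/10$ for all $\nu$ and $\omega$.

Indeed, take independent centered Gaussian vectors with covariance $d^{-1}\mathrm{Id}$. By the standard bound for a Gaussian matrix, a) fails at a given vertex with probability at most $e^{-d/2}$.

For a standard Gaussian vector $\gamma$ we have $\mathbb P(|\gamma|>\sqrt d+t)\le e^{-t^2/2}$. Taking $t=2\sqrt{kNL}$ shows that b) fails for a given signed family with probability at most $d^{-2kN}$. There are at most $(4Nd^N)^k$ such families.

For c), we have $\big||u_\nu|^2-1\big|\le1/20$ except with probability $2e^{-d/C}$. Given such a $u_\nu$, the remaining part of $(u_\nu,w_\omega)$ is centered Gaussian with variance at most $2N/d$. Its modulus exceeds $1/20$ with probability at most $2e^{-NL^2/1600}$. There are at most $2e^{2NL}$ pairs $\nu,\omega$.

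The sum of all these probabilities tends to zero. Fix vectors satisfying a)–c). In particular, $|u_\nu|\le3$ and $\rho|w_\omega|\le2\rho\sqrt N\le2/L$.

2\) Let $G$ be the convex hull of the vectors $\pm u_\nu$ and the Euclidean ball of radius $\rho$. Its Minkowski functional $[g]$ satisfies $|g|/3\le[g]\le|g|/\rho$. We use the classical device of interpolation with a Hilbert norm. Put
$$A=\{g:|g|^\eta[g]^{1-\eta}\le1\},\qquad P=\operatorname{conv}A.$$
The Minkowski functional of $P$ satisfies $|g|/3\le\|g\|_P\le|g|^\eta[g]^{1-\eta}$. Define the required norm through its dual:
$$\|g\|_*=\max\Big\{\|g\|_P,\ \max_\omega|(g,w_\omega)|\Big\}.$$
Then $w_\omega\in Q$ and $\rho|x|\le\|x\|\le3|x|$.

3\) Let $\Pi$ be the orthogonal projection onto the span of $N$ given points. By a), the sum of $|\Pi u_\nu|^2$ over the children of a vertex is at most $9N$. Hence $|\Pi u_\nu|\le3\rho$ for some child $\nu$. The functional $h=u_\nu-\Pi u_\nu$ vanishes at the given points, and
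$$|h|\le3,\qquad[h]\le4,\qquad|(h,w_\omega)-1_{\nu\preceq\omega}|\le\frac1{10}+\frac6L\le\frac15.$$
Thus $h/4\in B^*$, and Lemma 1 applies with $c=1/5$. This proves $D(1/6)\ge N$.

4\) We show that
$$r_m(Q)\le3(L/m)^{\eta/2}+24\eta+\sqrt{2\ln(2md)/m}.\tag{I}$$
We estimate the two terms of the dual norm of $\sum\sigma_ig_i$ separately.

For the first term we may assume $g_i\in A$, by convexity. Divide the $g_i$ into the classes $[g]\le1$ and $2^{j-1}<[g]\le2^j$, $j\ge1$. Since $[g]\le3/\rho$ on $A$, there are at most $L$ classes. Let $S_j$ be the signed sum over a class $j\ge1$ with $m_j$ elements. Then
$$[S_j]\le2^jm_j,\qquad\mathbb E|S_j|\le\sqrt{m_j}\;2^{-(j-1)(1-\eta)/\eta},$$
and so $\mathbb E\|S_j\|_P\le3m_j^{1-\eta/2}$. The last bound also holds for the class $[g]\le1$, because $|g_i|\le3$. By concavity, the sum over all classes is at most $3m(L/m)^{\eta/2}$.

For the second term let $g_i\in B^*$. Call a segment $I$ heavy for $g_i$ if $|(g_i,u_I)|>12\eta$. For $k$ disjoint heavy segments, b) gives $12k\eta\le3(\sqrt{kN}+2k\eta)$, so $k\le NL/4$. For each $i$ choose a maximal disjoint family of heavy segments. Let $U$ consist of the root, the vertices of all the chosen segments, and their ancestors. It has at most $1+mN^2L/4\le md$ elements.

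Group the leaves according to the last vertex of $U$ on their path. The rest of the path is empty or is a segment disjoint from $U$. By maximality this segment is not heavy for any $g_i$. Thus $|(g_i,w_\omega-w_{\omega'})|\le24\eta$ for leaves in the same group. Choose one leaf from each group. Since $|(g_i,w_\omega)|\le1$, the expected maximum of $|\sum_i\sigma_i(g_i,w_\omega)|$ over the chosen leaves is at most $\sqrt{2m\ln(2md)}$. This proves (I).

5\) Put $H(x)=\max\{\rho|x|,\max_\nu|(u_\nu,x)|\}$. Since $(g,x)\le\min\{|g||x|,[g]H(x)\}$ and $B^*\subset P$, we have $\|x\|\le|x|^\eta H(x)^{1-\eta}$. Also
$$\mathbb EH(\gamma)\le\sqrt N+3\sqrt{2\ln(4d^N)}\le7\sqrt{NL}.$$
By Hölder's inequality, $\mathbb E\|\gamma\|\le K:=7d^{\eta/2}\sqrt{NL}$.

Let $\tau=\varepsilon/8$. Apply Theorem 1 to the set $(1-2\tau)Q$ with $\xi=\tau\gamma/K$. We may take $\Delta=2$, $\Delta_2=2/\rho$ and, by the argument in Theorem 2, $\Lambda=K/\tau$. Choose
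$$m=\big\lceil L(6/\tau)^{2\sqrt L}\big\rceil,\qquad T=\big\lceil(112\,d^{\eta/2}\sqrt{dL}\,\tau^{-2})^{2/3}\big\rceil.$$
Then $Tm$ satisfies the asserted bound. By (I), $r_m(Q)\le\tau$ for $d\ge d_0(\varepsilon)$. The error is therefore at most $4\tau$ on $(1-2\tau)Q$, and at most $6\tau$ on $Q$.

Finally, Gaussian concentration and $\|x\|\le3|x|$ give $\mathbb P(\|\xi\|>2\tau)\le e^{-K^2/18}$. If a copy of $\xi$ has norm greater than $2\tau$, stop and output 0. Then all queries lie in $Q$, and the error grows by at most $Tm\,e^{-K^2/18}$, which is less than $\tau$ for large $d$.

We now show that the exponent in Theorem 2 is extremal. Put
$$W_n=\sup\ \mathbb E\max_{x\in Q}\sum_{t=1}^n\sigma_t(g_t,x),$$
where the supremum is over all $g_t=g_t(\sigma_1,\dots,\sigma_{t-1})\in B^*$.

**Lemma 2.** *There is a rule for choosing $x_t\in Q$ from $g_1,\dots,g_{t-1}$ such that $\sum_{t\le n}(g_t,x_t-u)\le2W_n$ for all $g_1,\dots,g_n\in B^*$ and $u\in Q$. In particular, $2W_n\le\varepsilon n$ implies $D(\varepsilon)\le n$.*

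This bound is known (3, 12); we include a short proof.

**Proof.** On $E^*$ define
$$\varphi_0(p)=\max_{x\in Q}(p,x),\qquad\varphi_{j+1}(p)=\sup_{g\in B^*}\tfrac12[\varphi_j(p+2g)+\varphi_j(p-2g)].$$
Then $\varphi_n(0)=2W_n$. Each $\varphi_j$ is convex and satisfies $\varphi_j(p+g)\le\varphi_j(p)+\varphi_0(g)$. Hence it has subgradients everywhere, and by weak compactness they belong to $Q$.

Let $p_t=-g_1-\dots-g_t$, and choose $x_t\in\partial\varphi_j(p_{t-1})$, where $j=n-t$. By convexity,
$$\varphi_j(p_t)+(g_t,x_t)\le\varphi_j(p_{t-1}-g_t)+\varphi_j(p_{t-1}+g_t)-\varphi_j(p_{t-1})\le\varphi_{j+1}(p_{t-1}).$$
Summation gives the first assertion. For the second, take $g_t\in\partial f(x_t)$ and output the best $x_t$.

**Theorem 4.** *For every $E$ and every $Q$ of diameter at most 1,*
$$D(\varepsilon)\le C\varepsilon^{-3}\ln(2/\varepsilon)\,\big(1+R(\varepsilon/64)\big)^3.$$

**Proof.** We may assume that $0\in Q$ and $T=1+R(\varepsilon/64)<\infty$. Put
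$$s=2T,\qquad n=\lceil8s/\varepsilon\rceil,\qquad\delta=\frac{\varepsilon}{16s},\qquad m=\big\lceil2^{15}s^2\varepsilon^{-2}\ln(400/\varepsilon^2)\big\rceil.$$
It suffices to prove $D(\varepsilon)\le nm$. Suppose the contrary. Then $W_{nm}>\varepsilon nm/2$ by Lemma 2.

1\) Choose $g_t(\sigma_1,\dots,\sigma_{t-1})$ witnessing this inequality. Divide $1,\dots,nm$ into $n$ consecutive blocks of length $m$, and let $h_j\in B^*$ be the mean of $\sigma_tg_t$ over block $j$. The variable
$$Z=\max_{x\in Q}\frac1n\sum_j(h_j,x)$$
lies in $[0,1]$ and has mean greater than $\varepsilon/2$. So the event $\Omega=\{Z\ge\varepsilon/4\}$ has probability at least $\varepsilon/4$.

For any set $S=\{j_1<\dots<j_s\}$ of blocks put $H_i=h_{j_i}$ and, as in (9), take a maximum of shifted linear functionals:
$$\ell_i(x)=-(H_i,x)-i\delta,\qquad f_k(x)=\max\Big\{\|x\|-2,\ \tfrac12\max_{i\le k}\ell_i(x)\Big\}.$$
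For $\|x\|>4$, all the $f_k$ equal $\|x\|-2$.

On $\Omega$, a point $x^*$ attaining $Z$ satisfies $(h_j,x^*)\ge\varepsilon/8$ for at least $\varepsilon n/8\ge s$ indices $j$. For each outcome in $\Omega$ select a set $S$ of $s$ such indices, and let $f=f_s$. Then
$$\min_Qf\le-\varepsilon/16.\tag{II}$$

2\) Fix a deterministic method with $T-1$ queries, and call its output $x_T$. Extend its rules arbitrarily to inconsistent answers. Write $\bar x=x$ if $\|x\|\le4$, and $\bar x=0$ otherwise.

The selected set $S$ and the answers depend on future signs. We deal with this by counting. A **pattern** is a fixed set $S$ of $s$ blocks together with integers $0=k_0<k_1<\dots<k_r=s$, where $r\le T$. The number of patterns is at most $\binom ns2^s\le(49/\varepsilon)^s$.

For a fixed pattern and arbitrary signs, run the method, answering its $t$-th query with the germ of $f_{k_t}$. This defines $x_1,\dots,x_r$, and $x_t$ depends only on $H_1,\dots,H_{k_{t-1}}$. Put
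$$Y=\sum_{t\le r}(H_{k_{t-1}+1},\bar x_t)-\sum_{t\le r,\ t<T}(H_{k_t},\bar x_t).$$
Then $Y=\sum_{i\le s}(H_i,v_i)$, where $\|v_i\|\le4$ and $v_i$ is determined by the signs preceding block $j_i$. So $Y$ is a sum of $sm$ martingale differences bounded by $4/m$. By Azuma's inequality,
$$\mathbb P(Y\ge y)\le\exp\big(-my^2/(32s)\big),\qquad y>0.\tag{III}$$
For $y=\varepsilon/32$ this is at most $(\varepsilon^2/400)^s$. The probability that $Y\ge\varepsilon/32$ for some pattern is therefore less than $\varepsilon/8$.

3\) Take an outcome in $\Omega$, apply the method to its functional $f$, and suppose that $f(x_T)<-\varepsilon/32$. We construct a pattern, with the selected set $S$, for which $Y\ge\varepsilon/32$.

As long as $t<T$ and $k_{t-1}<s$, define $k_t$ as follows. If $\|x_t\|>4$, put $k_t=k_{t-1}+1$. Otherwise let $k_t$ be the largest index maximizing $\ell_i(x_t)$ over $k_{t-1}<i\le s$. In both cases $f=f_{k_t}$ near $x_t$, so the run defined by the pattern agrees with the actual run. In both cases also
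$$(H_{k_{t-1}+1}-H_{k_t},\bar x_t)\ge(k_t-k_{t-1}-1)\delta.$$

If $s$ has not been reached after $T-1$ steps, put $k_T=s$. Since $\ell_{k_{T-1}+1}(x_T)\le2f(x_T)<-s\delta$ and $\bar x_T=x_T$, we then have
$$(H_{k_{T-1}+1},\bar x_T)\ge(k_T-k_{T-1}-1)\delta.$$
Summation gives $Y\ge(s-r)\delta\ge\varepsilon/32$, as required.

Thus, conditionally on $\Omega$, we have $f(x_T)\ge-\varepsilon/32$ with probability greater than $1/2$. By (II), the mean error exceeds $\varepsilon/64$. This holds for every deterministic method with $T-1$ queries, for one distribution on finitely many functionals. Hence it holds for every randomized method with $T-1$ queries, contrary to the definition of $T$.

Weak lower semicontinuity and the existence of a minimum require only quasiconvexity (1). The gain from randomization, however, depends on convexity. Let $D_q$ and $R_q$ be the complexities for the class of quasiconvex functionals all of whose local minima on $E$ are global. This class contains the convex and the strictly quasiconvex functionals.

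**Theorem 5.** *For every $E$ and every $Q$ of diameter at most 1,*
$$D_q(\varepsilon)\le C\varepsilon^{-3}\ln(2/\varepsilon)\,\big(1+R_q(\varepsilon/64)\big).$$

**Proof.** First, $2W_n\le\varepsilon n$ implies $D_q(\varepsilon)\le n$, by the usual argument with normalized subgradients (13). Choose $x_t$ by Lemma 2, and stop if it is a local minimum. Otherwise $x_t$ is a boundary point of the open convex set $\{f<f(x_t)\}$. The germ of $f$ determines the outer normals to this set at $x_t$; let $g_t$ be one of norm 1.

Let $u$ minimize $f$ on $Q$. If $x_t$ is not optimal, the set contains the open ball of radius $f(x_t)-f(u)$ about $u$. Hence $(g_t,x_t-u)\ge f(x_t)-f(u)$, and the best $x_t$ has error at most $2W_n/n$.

Now follow the proof of Theorem 4 with $T=1+R_q(\varepsilon/64)$, the same formulas for $s,n,\delta$, and
$$m=\big\lceil2^{17}\varepsilon^{-2}\ln(400/\varepsilon^2)\big\rceil.$$
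Replace $\ell_i(x)$ by $\psi_i(-(H_i,x))$, where
$$\psi_i(a)=\min\{a,\ c_i+\delta(a-c_i)/10\},\qquad c_i=-(s+i)\delta/2.$$
Then $f$ is a finite maximum of strictly increasing functions of convex functionals. It is therefore quasiconvex, and $f(y)<f(x)$ implies $f<f(x)$ on the interval $(x,y]$. So $f$ belongs to the class. Since $\psi_i(a)\le a$, inequality (II) and the behavior for $\|x\|>4$ are unchanged.

If $\|x\|\le4$ and $(H_i,x)\le\varepsilon/32$, then
$$\ell_i(x)\ge c_i\ge-\varepsilon/16,\qquad \ell_{i'}(x)<c_i\quad\text{for all }i'>i.$$
For $t\le T$ and $k_{t-1}<s$, let $k_t$ be the first $i>k_{t-1}$ with $(H_i,\bar x_t)\le\varepsilon/32$, or $s$ if there is none. Again $f=f_{k_t}$ near $x_t$. If $f(x_T)<-\varepsilon/32$, then $k_r=s$ for some $r\le T$, and
$$Y:=\sum_{t\le r}\ \sum_{k_{t-1}<i<k_t}(H_i,\bar x_t)\ge(s-r)\varepsilon/32\ge s\varepsilon/64.$$
For a fixed pattern this $Y$ also satisfies (III). With $y=s\varepsilon/64$, the bound is again at most $(\varepsilon^2/400)^s$. The same count of patterns gives $D_q(\varepsilon)\le nm$.

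**Corollary 2.** *Fix $\varepsilon\le1/192$. For the polytopes $Q_N$, as $N\to\infty$, the complexities $D(\varepsilon)$, $D_q(\varepsilon)$ and $R_q(\varepsilon)$ have order $N$, while $R(\varepsilon)$ has order $N^{1/3}$.*

**Proof.** Here $|g|\le1$ on $B^*$ and $|x|\le\sqrt N$ on $Q_N$. Hence $W_n\le\sqrt{nN}$ and $D_q(\varepsilon)\le\lceil4N/\varepsilon^2\rceil$. Also $D\le D_q$ and $R_q\le D_q$. The remaining bounds follow from Theorem 2 and from Theorems 4 and 5 at accuracy $1/3$.

Oracle complexity has been bounded below by the fat-shattering dimension (14) and above in terms of its sequential analogue (15). For $Q_N$ at a fixed small scale, the first is bounded, since $r_m(Q_N)\le4/\sqrt m$, and the tree shows that the second is at least $N$. Thus neither gives the order of the randomized complexity in general.

For unit balls, Theorems 3 and 4 place the largest exponent of the gap between $3/2$ and $3$. Its exact value, and the best dependence on $\varepsilon$ in the theorems above, are not determined here.
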